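# Note on the Monge and Greedy Algorithms for Pseudolattices with a Modular Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a finite pseudolattice with a modular, consecutive set representation in which inclusion implies order. Faigle and Peis showed that a Monge algorithm and a greedy algorithm solve the linear program given by a submodular function $r:L\to\mathbb R$ and its dual, or detect that there is no optimum. If $r$ is also nonnegative and monotone increasing, the same algorithms solve the program with nonnegative variables and its dual. We give a short, self-contained proof of both statements from a single induction. The feasibility theorem of Dietrich and Hoffman, on which the original proof depends, is replaced by applying this induction to a column of the constraint matrix.

## 1 Introduction

Edmonds' greedy algorithm for polymatroids [2] makes the constraints along a chain of sets tight, and submodularity takes care of all other constraints. In the lattice polyhedra of Hoffman and Schwartz [7], the sets need not be ordered by inclusion, and finding the right chain becomes part of the problem. One therefore first builds a dual solution by a Monge-type rule and then fits a primal vector to its chain. Frank [5] gave such an algorithm for certain monotone supermodular functions.

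Dietrich and Hoffman [1] solved the equality-constrained dual program, without monotonicity, when the set representation is modular. Faigle and Peis [3] added a primal algorithm and, for nonnegative monotone functions, treated nonnegative variables as well. Their main theorem [3, Theorem 5.2] is the subject of this note.

The proof in [3] has two separate parts. Feasibility for the dual equations is obtained by identifying the Monge algorithm with a special case of the algorithm of [1], whose correctness is quoted. Primal feasibility is first checked below, between and above the members of a chain, and is then extended to all of $L$ by a minimal counterexample. Linear programming duality settles the case without an optimum.

We show that the dual part needs no argument of its own. After two short lemmas, one induction gives a criterion for the greedy vector to be feasible (Theorem 5.1). Applied to $r$, it covers both primal programs. But the columns of the constraint matrix are modular functions, so the criterion can also be applied to them and to their negatives. This yields dual feasibility or an explicit improving ray. The theorem of [1], the comparison of the two Monge algorithms, the separate analysis of intervals and strong duality all drop out. We also avoid Lemma 3.1 of [3], which is not correct as stated (see Section 3).

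The model and the algorithms are those of [3], and so are several elementary steps, which we credit and prove where they occur. What we believe to be new is the common criterion and its use on the columns. Related later work includes two-phase greedy algorithms for further classes of lattice polyhedra with monotone constraints [4], and a reduction of lattice polyhedra of modular characteristic to submodular flows [6]. We use neither. Our detailed comparisons, and all numbered references to [3], concern its preprint of January 2006.

## 2 Pseudolattices

A *pseudolattice* is a finite nonempty ordered set $L$ with two binary operations such that
$$a\wedge b\le a,b\le a\vee b\qquad\text{for all }a,b\in L.$$
It has a greatest element. We call $m'$ a *lower neighbor* of $m$ if $m'<m$ and no element lies strictly between them.

Throughout, each $a\in L$ is represented by a finite set $\chi(a)$, and $U=\bigcup_{a\in L}\chi(a)$. Put $\chi(a,u)=1$ if $u\in\chi(a)$, and $\chi(a,u)=0$ otherwise. The hypotheses of [3] are the following, for all $a,b,e\in L$ and $u\in U$:

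- **(C1)** $a\le b\le e$ implies $\chi(a)\cap\chi(e)\subseteq\chi(b)$ (*consecutivity*).
- **(C2)** $\chi(a)\subseteq\chi(b)$ implies $a\le b$. In particular, $\chi$ is injective.
- **(C3)** $\chi(a\wedge b,u)+\chi(a\vee b,u)=\chi(a,u)+\chi(b,u)$ (*modularity*). In particular, $\chi(a\vee b)\subseteq\chi(a)\cup\chi(b)$.

A function $r:L\to\mathbb R$ is *submodular* if
$$r(a\wedge b)+r(a\vee b)\le r(a)+r(b)\qquad\text{for all }a,b\in L.$$

We may assume that $L$ has an element $0$ with $\chi(0)=\emptyset$, which by (C2) is its least element. If there is none, adjoin one with $a\wedge0=0\wedge a=0$, $a\vee0=0\vee a=a$ and $r(0)=0$. This preserves (C1)–(C3) and submodularity, and a nonnegative monotone increasing function remains so. The linear programs below gain only the constraint $0\le0$ and a dual variable whose coefficients all vanish.

The first lemma and its argument come from [3, Theorem 2.1].

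**Lemma 2.1** *If $a,b\le m$, then $a\vee b\le m$. In particular, $a\vee m'=m$ whenever $m'$ is a lower neighbor of $m$, $a\le m$ and $a\not\le m'$.*

*Proof.* Let $e=m\vee(a\vee b)$. By (C3), $\chi(e)\subseteq\chi(m)\cup\chi(a)\cup\chi(b)$. Since $a,b\le m\le e$, (C1) improves this to $\chi(e)\subseteq\chi(m)$. So (C2) gives $a\vee b\le e\le m$. The second claim follows from $m'<a\vee m'\le m$. ⋄

## 3 The Monge Algorithm

Given $\mathbf c\in\mathbb R^U$, consider the system
$$\text{(M)}\qquad \mathbf y\ge\mathbf 0\quad\text{and}\quad\sum_{a\in L}y_a\chi(a,u)\ge c_u\quad\text{for all }u\in U.$$
Let (M$^=$) be the same system with equality required for every $u$.

The *Monge algorithm* starts with $\mathbf y=\mathbf 0$, the weights $\mathbf w=\mathbf c$ and the greatest element $m$ of $L$. While $m\ne0$, it does the following, with ties broken arbitrarily.

- **(M₁)** Choose a lower neighbor $m^*$ of $m$ that minimizes $\max\{w_u\mid u\in\chi(m)\setminus\chi(m^*)\}$. Let $c^*$ be this value, and choose $u^*\in\chi(m)\setminus\chi(m^*)$ with $w_{u^*}=c^*$.
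- **(M₂)** Put $y_m=\max\{0,c^*\}$, and decrease $w_u$ by $y_m$ for each $u\in\chi(m)$.
- **(M₃)** Replace $m$ by $m^*$.

The sets in (M₁) are nonempty by (C2). We fix one run of the algorithm. It visits a chain
$$0=m_0<m_1<\dots<m_n$$
from the top down. *Step $i$* is the iteration with $m=m_i$, and $u_i$ is the element $u^*$ chosen in it. The step is *active* if $c^*\ge0$ and *inactive* otherwise. Unlike [3], we keep the inactive steps in the chain.

We say that step $i$ *drops* the elements of $\chi(m_i)\setminus\chi(m_{i-1})$. By (C1), such an element lies in no $\chi(m_j)$ with $j<i$, so its weight does not change after this step. Hence the final weights
$$\bar c_u=c_u-\sum_{a\in L}y_a\chi(a,u)$$
satisfy
$$\bar c_u\le0\ \text{ if $u$ is dropped},\qquad\quad \bar c_{u_i}=0\iff\text{step $i$ is active}.\tag{1}$$
The vector $\mathbf y$ solves (M) exactly when $\bar{\mathbf c}\le\mathbf 0$, and (M$^=$) exactly when $\bar{\mathbf c}=\mathbf 0$.

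The minimization in (M₁) is used only in the next lemma.

**Lemma 3.1** *Let step $i$ be active. Let $j$ be the largest index below $i$ of an active step, or $j=0$ if there is none. Then $a\vee m_j=m_i$ whenever $a\le m_i$ and $a\not\le m_{i-1}$.*

*Proof.* Otherwise Lemma 2.1 gives $a\vee m_j\le m'$ for some lower neighbor $m'$ of $m_i$. By (M₁), some $v\in\chi(m_i)\setminus\chi(m')$ has weight at least $c^*=y_{m_i}$ before step $i$, and hence nonnegative weight after it.

Since $a\le m'$, we have $m'\not\le m_{i-1}$. So $m'\vee m_{i-1}=m_i$ by Lemma 2.1, and $v\in\chi(m_{i-1})$ by (C3). The steps strictly between $i$ and $j$ are inactive, so they change no weight and drop only elements of negative weight. Thus $v\in\chi(m_j)$. This contradicts (C1) for $m_j\le m'\le m_i$. ⋄

**Remark.** The idea of following $v$ through the inactive steps is taken from the proof of [3, Lemma 3.1]. That lemma asserts more, namely that $m_i$ has only one lower neighbor if step $i$ is active and step $i-1$ is not. For a counterexample, take the subsets of $\{p,q,s\}$ that contain $p$ whenever they contain $q$, with intersection and union, and let $(c_p,c_q,c_s)=(0,1,2)$. The top element has two lower neighbors. Its step is active and drops $q$, while the next step is inactive and drops $p$ at weight $-1$.

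## 4 The Greedy Algorithm

For $\mathbf x\in\mathbb R^U$, write $\mathbf x(a)=\sum_{u\in\chi(a)}x_u$. The *greedy vector* of a function $r:L\to\mathbb R$ is obtained from $\mathbf x=\mathbf 0$ by going through the active steps $i$ in increasing order and setting
$$\text{(G)}\qquad x_{u_i}=r(m_i)-\sum_{1\le j<i}x_{u_j}\chi(m_i,u_j).$$

Since $u_j\notin\chi(m_i)$ for $j>i$, the $u_i$ are distinct, and $\mathbf x(m_i)=r(m_i)$ for every active step $i$. The vector $\mathbf y$ vanishes outside these $m_i$, and $\bar{\mathbf c}^T\mathbf x=0$ by (1). As in [3], we obtain
$$\mathbf c^T\mathbf x=\bar{\mathbf c}^T\mathbf x+\sum_{a\in L}y_a\,\mathbf x(a)=\sum_{a\in L}y_a\,r(a).\tag{2}$$

The Monge algorithm does not look at $r$. We are therefore free to use (G) and (2) for several functions $r$ with the same chain and the same $\mathbf y$.

## 5 Submodular Functions

The following criterion carries the whole proof. Its induction combines the nonnegativity estimate of [3, Lemma 4.1] with the usual submodular comparison against a member of the chain (*cf.* [2] and [3, Theorem 5.1]).

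**Theorem 5.1** *Let $r$ be submodular with $r(0)=0$. Suppose that, for some $k\in\{0,\dots,n\}$,*
$$r(m_0)\le\dots\le r(m_k)\qquad\textit{and all steps }i>k\textit{ are active.}$$
*Then the greedy vector $\mathbf x$ of $r$ satisfies $\mathbf x(a)\le r(a)$ for all $a\in L$, and $x_{u_i}\ge0$ for $1\le i\le k$.*

*Proof.* By (C3), the slack $h(a)=r(a)-\mathbf x(a)$ is submodular. It vanishes at $m_0$, and at $m_i$ for every active step $i$. We prove by induction on $i$ that $h(a)\ge0$ for all $a\le m_i$, and that $x_{u_i}\ge0$ if $1\le i\le k$. The case $i=0$ is clear, so let $i\ge1$.

Suppose first that $i\le k$. For $1\le j<i$, we have $x_{u_j}\ge0$ by induction and $\chi(m_i,u_j)\le\chi(m_{i-1},u_j)$ by (C1). Hence $\mathbf x(m_i)-x_{u_i}\le\mathbf x(m_{i-1})$. Together with $r(m_i)\ge r(m_{i-1})$, this gives
$$h(m_i)+x_{u_i}\ \ge\ h(m_{i-1})\ \ge\ 0.\tag{3}$$
Since $h(m_i)=0$ or $x_{u_i}=0$, it follows that $x_{u_i}\ge0$.

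Now let $i\ge1$ be arbitrary and $a\le m_i$. By induction, we may assume $a\not\le m_{i-1}$. There is an index $j<i$ with
$$a\vee m_j=m_i\qquad\text{and}\qquad h(m_j)\le h(m_i).$$
Indeed, if step $i$ is active, take $j$ from Lemma 3.1, so that both slacks are zero. If it is inactive, then $i\le k$ and $x_{u_i}=0$, so $j=i-1$ works by Lemma 2.1 and (3). Submodularity and the induction hypothesis for $a\wedge m_j\le m_{i-1}$ now yield
$$h(a)\ \ge\ h(a\wedge m_j)+h(m_i)-h(m_j)\ \ge\ 0.\qquad\diamond$$

For each $v\in U$, the functions $\chi(\cdot,v)$ and $-\chi(\cdot,v)$ are submodular by (C3) and vanish at $0$. Applying the theorem to them settles the feasibility of $\mathbf y$.

**Corollary 5.1** *The Monge vector $\mathbf y$ solves (M). If it does not solve (M$^=$), then one run of the greedy algorithm yields a vector $\mathbf d\in\mathbb R^U$ with*
$$\mathbf c^T\mathbf d>0\qquad\textit{and}\qquad\mathbf d(a)\le0\quad\textit{for all }a\in L.$$

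*Proof.* Suppose that some $v\in U$ is never dropped. Then $-\chi(\cdot,v)$ vanishes on the chain, so its greedy vector is $\mathbf 0$. Theorem 5.1 with $k=n$ gives $0\le-\chi(a,v)$ for all $a$, contrary to the definition of $U$. So every element is dropped, and $\bar{\mathbf c}\le\mathbf 0$ by (1).

If $\bar{\mathbf c}\ne\mathbf 0$, let $k$ be the largest index of a step that drops an element $v$ with $\bar c_v<0$. By (1), all steps $i>k$ are active. On $m_0,\dots,m_k$, the function $\chi(\cdot,v)$ takes the values $0,\dots,0,1$. By Theorem 5.1 and (2), its greedy vector $\mathbf g$ therefore satisfies
$$\mathbf g(a)\le\chi(a,v)\quad\text{for all }a\in L,\qquad\mathbf c^T\mathbf g=\sum_{a\in L}y_a\chi(a,v)=c_v-\bar c_v>c_v.$$
Subtracting $1$ from the component $g_v$ gives the required $\mathbf d$. ⋄

### 5.1 Submodular Linear Programs

Consider the dual pair of linear programs
$$\text{(P)}\qquad\max\ \mathbf c^T\mathbf x\quad\text{subject to}\quad\mathbf x(a)\le r(a)\ \text{ for all }a\in L,$$
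$$\text{(D)}\qquad\min\ \sum_{a\in L}r(a)y_a\quad\text{subject to}\quad(\mathrm M^=).$$
Let (P$^+$) be (P) with the additional restriction $\mathbf x\ge\mathbf 0$. Its dual (D$^+$) is (D) with (M) in place of (M$^=$). We can now prove the main theorem of [3].

**Theorem 5.2 (Faigle and Peis)** *Let $L$ be a pseudolattice with a representation satisfying (C1)–(C3), let $\mathbf c\in\mathbb R^U$, and let $r:L\to\mathbb R$ be submodular. Let $\mathbf y$ come from any run of the Monge algorithm, and let $\mathbf x$ be the corresponding greedy vector of $r$.*

*(a) If $\mathbf y$ solves (M$^=$) and $r(0)\ge0$, then $\mathbf x$ and $\mathbf y$ are optimal for (P) and (D). Otherwise, neither program has an optimal solution.*

*(b) If $r$ is nonnegative and monotone increasing, then $\mathbf x$ and $\mathbf y$ are optimal for (P$^+$) and (D$^+$).*

*Proof.* By (2) and weak duality, $\mathbf x$ and $\mathbf y$ are optimal as soon as both are feasible. To check feasibility when $r(0)\ge0$, we may lower $r(0)$ to $0$. This changes neither $\mathbf x$, $\mathbf y$ nor the feasible regions, and it preserves the hypotheses on $r$. Indeed, the submodular inequality for a pair containing $0$ is an identity by Lemma 2.1, and for any other pair $r(0)$ can occur only on the left.

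In (b), Theorem 5.1 with $k=n$ shows that $\mathbf x$ is feasible for (P$^+$). Corollary 5.1 shows that $\mathbf y$ is feasible for (D$^+$).

In the first case of (a), we have $\bar{\mathbf c}=\mathbf 0$, so all steps are active by (1). Theorem 5.1 with $k=0$ shows that $\mathbf x$ is feasible for (P).

It remains to treat the cases without an optimum. If $r(0)<0$, then (P) is infeasible, and any solution of (D) is improved by raising $y_0$. If $\mathbf y$ does not solve (M$^=$), take $\mathbf d$ from Corollary 5.1. Adding $\mathbf d$ improves any solution of (P). Moreover, (D) is infeasible, since a solution $\mathbf z$ would give
$$0<\mathbf c^T\mathbf d=\sum_{a\in L}z_a\,\mathbf d(a)\le0.\qquad\diamond$$
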